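\documentclass[10pt]{article}
\usepackage[top=1in,bottom=1in,left=1.25in,right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{conjecture}{Conjecture}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pb}{\mathrm{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title{\bf Lower Bounds for Bayesian Binary Regression with Heavy-Tailed Scale Mixture Links and Unbalanced Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Perturbed Unified Skew-Normal (pSUN) family of Onorati and Liseo is conjugate to every binary regression whose link is a scale mixture of Gaussian CDFs. We study how far this conjugacy can lead to efficient computation. We work with Gaussian priors, $p\to\infty$ Gaussian covariates, polynomially many observations, and unbalanced responses generated by the model. First, we construct a fixed heavy-tailed link in the class, arbitrarily close to the logistic CDF, with the following property. Under the bipartite planted clique conjecture, no polynomial-time algorithm samples approximately from the posterior, or finds the normalizing constant within a factor $e^{\sqrt p}$ with probability $4/5$. Second, with no conjecture, we consider any link in the class with a doubling tail, such as a Student-$t$ link. For a suitable intercept, prior scale and sample size, every two-block Gibbs sampler with log-concave conditionals for the coefficients has spectral gap at most $\exp(-cp/\log^2p)$. The pSUN Gibbs sampler, started at the true intercept and zero slopes, stays in a set of vanishing posterior mass for $\exp(cp/\log^2p)$ iterations. The hardness and spectral gap results carry over to the logit link when observation-specific coefficients with suitable heavy-tailed priors are added. All results are asymptotic, and the constants are very large.
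\end{abstract}

\noindent{\it Keywords:} Data Augmentation; Marginal Likelihood; Planted Clique; Robit Regression; Unified Skew-Normal Distribution.

\section{Introduction}

Conjugacy results have recently enlarged the set of tools for Bayesian binary regression. Durante (2019) identified the probit posterior under a Gaussian prior as a Unified Skew-Normal (SUN) law. Onorati and Liseo (2022) introduced the pSUN family and extended conjugacy to all links that are scale mixtures of Gaussian CDFs. They derive a Gibbs sampler for this class and, under Gaussian priors, an importance sampler with bounded weights that estimates the normalizing constant. They also report that their Gibbs sampler mixes well on unbalanced data, on the evidence of a logit experiment without covariates. We ask whether such properties can hold throughout the class, for these algorithms or for better ones.

Imbalance is a known difficulty for data augmentation. Johndrow et al.\ (2019) proved lower bounds of order $\sqrt n$, up to logarithms, for the Albert--Chib and Polya-Gamma samplers. Ascolani and Zanella (2025) obtained order $n/\log n$ in $\chi^2$ divergence for the former. Their upper bounds and those of Lee and Zhang (2024) show that the slowdown is polynomial. Moreover, the posteriors in these works are log-concave, so they can be sampled and integrated in polynomial time (Lov\'asz and Vempala, 2006). Log-concavity can fail for heavy-tailed links, such as the robit link of Liu (2004). Roy (2012) and Mukherjee et al.\ (2023) give conditions for geometric ergodicity of the robit sampler, but this property does not control the dependence on $n$ and $p$.

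The closest earlier result comes from learning theory. Diakonikolas et al.\ (2023) found a gap between statistical and computational limits in learning a strongly biased halfspace from Gaussian covariates, when labels are flipped at a constant rate. Their lower bound concerns statistical query algorithms and low-degree tests. We use the same mechanism: a few informative successes are hidden among many uninformative ones. Here the latter are produced by the tail of a fixed, continuous link.

We obtain three results.
\begin{enumerate}
\item Under the bipartite planted clique conjecture, posterior sampling and approximation of the normalizing constant are intractable for \emph{all} polynomial-time algorithms. This holds for a specially constructed scale mixture link, with a Gaussian prior, a Gaussian design and responses drawn from the prior predictive law.
\item For every scale mixture link with a doubling tail, we exhibit well-specified unbalanced models in which the pSUN Gibbs sampler needs a time exponential in the number of successes. The spectral gap bound covers every two-block sampler with log-concave conditionals for the coefficients, and hence every such sampler based on SUN draws.
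\item The first result and the spectral gap bound extend to logit models with more coefficients than observations, under suitable pSUN priors with independent components, some of them heavy-tailed.
\end{enumerate}

Section \ref{sec:set} fixes the notation. Sections \ref{sec:all} and \ref{sec:gibbs} state the two theorems, Section \ref{sec:ex} applies them, and Section \ref{sec:conc} discusses their limits. Complete proofs follow in the Supplementary Materials.

\section{Binary Regression with Scale Mixture Links}\label{sec:set}

For $i=1,\dots,n$, let
\begin{equation}\label{model}
Y_i\mid\alpha,\beta\overset{\rm ind}{\sim}Be\big(\Lambda(\alpha+X_i'\beta)\big),\qquad
\Lambda(x)=\int_0^\infty\Phi(x/\sqrt v)\,dQ(v),
\end{equation}
where $Q$ is a probability law on $(0,\infty)$. The logistic CDF $\Lambda_0$ has this form (Andrews and Mallows, 1974). The covariates $X_i$ are always independent $N_p(0,I_p)$ vectors, independent of the true parameter $(\alpha^\dagger,\beta^\dagger)$. We write $L$ for the likelihood, $\Pi$ for the prior, $\pi$ for the posterior and $\cZ=\int L\,d\Pi$ for the normalizing constant. A success is an observation with $Y_i=1$. The abbreviation w.h.p.\ means with probability tending to one as $p\to\infty$.

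The posterior is a marginal of the following law. Take $(\alpha,\beta)\sim\Pi$, independent $V_i\sim Q$ and $T_i\mid V_i\sim N(0,V_i)$, and condition on $T_i\le(2Y_i-1)(\alpha+X_i'\beta)$ for all $i$. With a Gaussian prior, the pSUN Gibbs sampler alternates the two conditionals of this law:
\begin{mdframed}
Draw $V$ given $T$.\\
Draw $(\alpha,\beta,T)$ jointly, given $V$ and the data.
\end{mdframed}
To start it at a parameter value, we draw the initial $T$ from its conditional law given that value and the data. Given $V$, the coefficients have a SUN density, proportional to the prior density times
\[
L_V(\alpha,\beta)=\prod_{i=1}^n\Phi\big((2Y_i-1)(\alpha+X_i'\beta)/\sqrt{V_i}\big).
\]
This density is log-concave, so the sampler belongs to the following class.

\begin{definition}
A log-concave augmentation is a two-block Gibbs sampler for a pair $(S,V)$ such that $S$ contains $(\alpha,\beta)$, the marginal law of $(\alpha,\beta)$ is $\pi$, and $(\alpha,\beta)$ has a log-concave density given $V$. Its spectral gap is
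\[
\inf_g\frac{\E\{g(S_1)-g(S_0)\}^2}{2\,\mathrm{Var}\,g(S_0)},
\]
where $S_0,S_1$ are consecutive states in stationarity and $0<\mathrm{Var}\,g(S_0)<\infty$.
\end{definition}

The latent variables in this definition are arbitrary, and the cost of an iteration is ignored.

\section{A Lower Bound for All Algorithms}\label{sec:all}

We use one instance of the bipartite planted clique conjecture (Brennan and Bresler, 2020, Conjecture 2.3), stated in its vanishing-advantage form. Algorithms may be randomized. As is customary in reductions to Gaussian problems, they may use real arithmetic and exact uniform and Gaussian draws.

\begin{conjecture}\label{bpc}
Under $H_0$, a $p^5\times p$ matrix has independent $Be(1/2)$ entries. Under $H_1$, in addition, a uniformly chosen submatrix with $p^2$ rows and $\lfloor p^{1/3}\rfloor$ columns is set to one. Every polynomial-time test satisfies $\Pb_{H_1}(\text{reject})-\Pb_{H_0}(\text{reject})\to0$.
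\end{conjecture}

Our link is a small contamination of the logistic CDF. Fix integers $\nu,j_0\ge1$ and put $\sigma_j=2^{2^j}$. Let $\Sigma$ equal $\sigma_j$ with probability $\sigma_j^{-\nu}$ for each $j\ge j_0$, and $1/j_0$ otherwise. With $T,T'$ standard logistic and all three variables independent, define
\begin{equation}\label{link}
\Lambda_*(x)=\Pb(T+\Sigma T'\le x).
\end{equation}
This link has the form \eqref{model} and does not depend on $n$ or $p$. Below, $\cos(\cdot,\cdot)$ is the cosine of the angle between two vectors, taken to be zero if either vanishes.

\begin{theorem}\label{th1}
Fix $\kappa\in(0,1/10]$ and an integer $\nu\ge1$. If $j_0$ is large enough, then $\sup_x|\Lambda_*(x)-\Lambda_0(x)|\le\kappa$ and $\Lambda_*(-x)=O(x^{-\nu})$ as $x\to\infty$. There are explicit sample sizes $n=p^{O(1)}$ and priors $\Pi=N_{p+1}\big((\xi_p,0_p),\omega_p^2I_{p+1}\big)$ with the following properties. Draw $(\alpha^\dagger,\beta^\dagger)$ from $\Pi$ and the data from \eqref{model} with link $\Lambda_*$. Then the fraction of successes tends to zero in probability, and:
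\begin{itemize}
\item[\rm A.] $\pi\{\cos(\beta,\beta^\dagger)\ge1-\kappa\}\to1$ in probability.
\item[\rm B.] Under Conjecture \ref{bpc}, every polynomial-time estimator $\hat\beta$ has $\Pb\{\cos(\hat\beta,\beta^\dagger)\ge\kappa\}\to0$. Hence the total variation distance between $\pi$ and the output law of any polynomial-time sampler tends to one in probability.
\item[\rm C.] Under Conjecture \ref{bpc}, every polynomial-time estimator $\hat\cZ>0$ satisfies
\[
\limsup_{p\to\infty}\Pb\big\{|\log\hat\cZ-\log\cZ|\le\sqrt p\,\big\}\le3/4 .
\]
\end{itemize}
\end{theorem}
\noindent\textbf{Proof:} See Section \ref{pr1}.

\medskip
The algorithms in Theorem \ref{th1} are only asked to work on typical data from the model. This matters in part C. An estimator that is accurate on such data may return anything on data without signal, so the size of $\hat\cZ$ need not distinguish $H_0$ from $H_1$. We instead build two coupled data sets. They are exchangeable under $H_0$. Under $H_1$ both are typical, but one has a much larger normalizing constant.

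The proof uses the fact that a rare logistic response acts as an exponential tilt of the covariates, as in Owen (2007). The conversion of bits into Gaussian variables follows Ma and Wu (2015), and the random rotation follows Brennan et al.\ (2018). Imbalanced Gaussian mixtures also serve as an intermediate problem in Brennan and Bresler (2020).

\section{A Lower Bound for Gibbs Samplers}\label{sec:gibbs}

The next result needs no conjecture and covers links in common use. We say that $\Lambda$ has a \emph{doubling tail} if, for some $D<\infty$,
\begin{equation}\label{H}
\Lambda(-x)\le D\,\Lambda(-2x)\qquad\text{for all }x>0 .
\end{equation}
Put $r=2\cdot10^5$ and $\rho=e^{-10r}$. Given a large prior scale $s$, choose $t\ge1$, $n$ and $M$ so that
\begin{equation}\label{par2}
\Phi(-t)=\rho\,\Lambda(-st),\qquad n=\left\lceil\frac{2000\,r\,p}{t^4\,\Phi(-t)}\right\rceil,\qquad M=n\,\Phi(-t).
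\end{equation}

\begin{theorem}\label{th2}
Let $\Lambda$ satisfy \eqref{model} and \eqref{H}. There are $s_0,c>0$, depending only on $\Lambda$, such that the following holds for every sequence $s=s_p\in[s_0,p]$. Equation \eqref{par2} has a solution, and any solution gives $n=p^{O(1)}$ and $M\ge cp/\log^2s$. Take independent priors
\[
\beta\sim N_p(0,s^2I_p/p),\qquad\alpha\sim N(\xi,\omega^2),\qquad\text{where }0<\omega\le st\text{ and }|\xi+st|\le\omega .
\]
Generate the data with $\alpha^\dagger=-st$ and with $\beta^\dagger$ drawn from its prior. Then w.h.p.\ there are at most $2M/\rho=2n\Lambda(-st)$ successes. Moreover, there is a convex set $\cK$, depending on $\beta^\dagger$, such that w.h.p.:
\begin{itemize}
\item[\rm A.] $\pi(\cK)\le e^{-M}$.
\item[\rm B.] Every log-concave augmentation has spectral gap at most $e^{-M}$.
\item[\rm C.] The pSUN Gibbs sampler started at $(\alpha^\dagger,0_p)$ stays in $\cK$ for its first $\lfloor e^M\rfloor$ iterations.
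\end{itemize}
In part {\rm C} the probability refers to both the data and the chain.
\end{theorem}
\noindent\textbf{Proof:} See Section \ref{pr2}.

\medskip
The intercept prior may be centered and vague, with $\xi=0$ and $\omega=st$. It may also be concentrated at the truth, and then the starting point in part C is the prior mean.

The proof locates a shell of very small posterior mass by a first moment calculation. This is the annealed free-energy barrier method of Bandeira et al.\ (2022); see also Bandeira et al.\ (2023) for Bayesian posteriors. Those works treat chains with local moves, whereas a SUN draw is a global move. We replace locality by a property of log-concave laws: such a law cannot charge both sides of the shell without charging the shell itself.

\section{Examples}\label{sec:ex}

\subsection{Robit and Cauchit Regression}
A Student-$t$ link with any number $\nu>0$ of degrees of freedom has $\Lambda(-x)\asymp(1+x)^{-\nu}$, so \eqref{H} holds. If $s\ge s_0$ is fixed, then $n/p$ converges to a constant and the lower bounds of Theorem \ref{th2} are exponential in $n$. If each slope has a fixed prior variance, then $s\asymp\sqrt p$, the success rate tends to zero, and the bounds are $\exp(cp/\log^2p)$.

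\subsection{The Logit Link with More Coefficients than Observations}
Consider the logit model with design $[\,1_n,\;X,\;I_n\,]$, that is,
\begin{equation}\label{logit}
Y_i\sim Be\big(\Lambda_0(\alpha+X_i'\beta+Z_i)\big).
\end{equation}
Give $(\alpha,\beta)$ a Gaussian prior, and let the $Z_i$ be a priori independent with a common Gaussian scale mixture law. This is a pSUN prior. We generate the true $Z_i$ from it.

\begin{corollary}
If $Z_i$ has the law of $\Sigma T'$, then Theorem \ref{th1}{\rm A--C} holds for model \eqref{logit}. If $Z_i$ is Student-$t$, choose the parameters of Theorem \ref{th2} for $\Lambda(x)=\E\Lambda_0(x+Z_i)$. Then w.h.p.\ the pSUN Gibbs sampler for \eqref{logit} has spectral gap at most $e^{-M}$.
\end{corollary}
\noindent\textbf{Proof:} Integrating out the $Z_i$ gives \eqref{model}, with link equal to the CDF of $T+Z_i$. It leaves $\cZ$ and the posterior of $(\alpha,\beta)$ unchanged. In the first case this link is $\Lambda_*$. In the second it has tails of the same order as $Z_i$, so it satisfies \eqref{H}. The sampler alternates between $(\alpha,\beta,Z,T)$ and the block of all mixing variances. Given the variances, $(\alpha,\beta)$ is a marginal of a SUN vector and has a log-concave density. Thus Theorem \ref{th2}B applies. \qed

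\section{Conclusion}\label{sec:conc}

Good mixing on unbalanced data does not extend to the whole class of scale mixture links, and no other log-concave augmentation restores a polynomial spectral gap. Under Conjecture \ref{bpc}, no efficient sampler and no efficient estimator of the normalizing constant covers the class, even with a Gaussian prior. General guarantees must therefore restrict the link, the prior or the data.

These results do not concern logit or probit models with log-concave priors, and they are consistent with the experiments of Onorati and Liseo (2022). Our constants are far too large to predict behavior at practical sample sizes. For Student-$t$ links we prove lower bounds only for log-concave augmentations; we do not know whether all efficient algorithms fail on the same data.

\section{Supplementary Materials: Proofs of Theorems}

\subsection{Proof of Theorem \ref{th1}}\label{pr1}

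As $j_0\to\infty$, $\Sigma T'\to0$ in probability, so $\Lambda_*\to\Lambda_0$ uniformly. Since $\sigma_{j+1}\ge2\sigma_j$,
\[
\Lambda_*(-x)\le2e^{-x/2}+x^{-\nu}\sum_j(x/\sigma_j)^\nu e^{-x/(2\sigma_j)}=O(x^{-\nu}).
\]

Take $p$ large. Put $B=\lceil400/\kappa^2\rceil$ and $s^2=B\log p$. Let $\sigma=\sigma_J$ be the least $\sigma_j\ge p^{5B+6}$, so that $\sigma<p^{10B+12}$. Define $w,\eta,n,t$ by
\[
w=\sigma^{-\nu},\qquad\eta=\tfrac12\sum_{j>J}\sigma_j^{-\nu}\in[w^2/2,\,w^2],\qquad n=p^5w^{-2},\qquad e^{-t}=4wp^{-4}e^{-s^2/2}.
\]
Write $(\alpha,\beta)=\sigma(-\tau,\theta)$ and $\vt=(\tau,\theta)$. The prior is $\vt\sim N_{p+1}\big((t,0_p),s^2I_{p+1}/p\big)$. The set
\[
\cT=\big\{|\tau-t|\le p^{-1/4},\ \big|\|\theta\|^2-s^2\big|\le p^{-1/4}\big\}
\]
has prior probability tending to one. Put $\eps(\vt)=we^{-\tau+\|\theta\|^2/2}$. On $\cT$ we have $3p\le n\eps(\vt)\le5p$.

We compare the model with an \emph{ideal model}. There, $\vt^\dagger$ follows the prior conditioned on $\cT$, $\eps=\eps(\vt^\dagger)$, and each observation is independently one of the following:
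\begin{center}
\begin{tabular}{lll}
a genuine success, & with probability $\eps$: & $Y=1,\ X\sim N_p(\theta^\dagger,I_p)$;\\
a spurious success, & with probability $\eta$: & $Y=1,\ X\sim N_p(0,I_p)$;\\
a failure, & otherwise: & $Y=0,\ X\sim N_p(0,I_p)$.
\end{tabular}
\end{center}
The quantities $\pi$ and $\cZ$ are always computed with the true success probability $f_\vt(x)=\Lambda_*(\sigma(x'\theta-\tau))$ and the unconditioned prior.

\begin{lemma}\label{ideal}
The laws of $(\vt^\dagger,\text{data})$ in the true and ideal models are at total variation distance $o(1)$. Also, $\E f_\vt(X)\le\eta+6p/n$ for $\vt\in\cT$ and $X\sim N_p(0,I_p)$.
\end{lemma}
\noindent\textbf{Proof:} We split $\Lambda_*(\sigma z)$ according to the value of $\Sigma$.

If $\Sigma\ge\sigma^2$, then $T+\Sigma T'$ is symmetric with density at most $1/(4\sigma^2)$. These values contribute $\eta$, with an error at most $\eta|z|/(2\sigma)$.

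The value $\Sigma=\sigma$ contributes $w\,\E\Lambda_0(z-T/\sigma)$. Here $|\Lambda_0(x)-e^x|\le e^{2x}$, $\E e^{-T/\sigma}=1+O(1/\sigma)$ and $\E e^{-2T/\sigma}\le2$.

The remaining values have $\Sigma\le\sqrt\sigma$. By Markov's inequality for $e^{-3(T+\Sigma T')/\sigma}$, they contribute at most $2e^{3z}$.

Therefore $d(z)=\Lambda_*(\sigma z)-\eta-we^z$ satisfies
\[
|d(z)|\le C\big(w^2|z|/\sigma+we^z/\sigma+we^{2z}+e^{3z}\big).
\]
The first two contributions also give
\begin{equation}\label{low}
\Lambda_*(\sigma z)\ge\eta(1-|z|/\sigma)\ \text{ for all }z,\qquad\Lambda_*(\sigma z)\ge we^z/4\ \text{ for }z\le0 .
\end{equation}

Fix $\vt\in\cT$, and let $z=X'\theta-\tau$ and $h=we^z$. Then $\E|z|=O(\log p)$ and $\E e^{jz}\le w^jp^{5B}$ for $j=1,2,3$. Since $w\le1/\sigma$,
\begin{equation}\label{err}
n\big(\E|d(z)|+\E h^2\big)\le Cp^{5B+5}/\sigma\le C/p .
\end{equation}
As $\E h=\eps(\vt)$, the second assertion follows.

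Relative to $N_p(0,I_p)$, a true observation has densities $f_\vt$ on $\{Y=1\}$ and $1-f_\vt$ on $\{Y=0\}$. An ideal one has densities $\eta+h$ and $1-\eta-\E h\ge1/2$. Their squared Hellinger distance is at most $\E|d|+2\E(f_\vt-\eta-\E h)^2$. Since $|f_\vt-\eta|\le1$, we have $(f_\vt-\eta)^2\le|d|+h|f_\vt-\eta|$, and so $(f_\vt-\eta)^2\le2|d|+h^2$. By \eqref{err} the squared distance is $o(1/n)$, uniformly on $\cT$. Subadditivity over the $n$ observations proves the lemma. \qed

\medskip
In particular, w.h.p.\ there are at most $2p^5=o(n)$ successes.

\pf{Proof of A:} Let $\mathcal A$ be the set of $\vt\in\cT$ for which at least $p$ successes satisfy $X_i'\theta/\|\theta\|\ge(1-\kappa/4)s$. It depends only on the data. In the ideal model there are at least $2p$ genuine successes w.h.p., and each satisfies this inequality at $\theta^\dagger$ with probability $1-o(1)$. Thus $\vt^\dagger\in\mathcal A$ w.h.p., in both models. In the true model $\E\pi(\mathcal A)=\Pb(\vt^\dagger\in\mathcal A)$ by Bayes' rule, so $\pi(\mathcal A)\to1$ in probability.

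In the ideal model write $X_i=G_i+\theta^\dagger\I\{i\text{ is genuine}\}$, where the $G_i$ are standard Gaussian and independent of the types. By Gaussian concentration, the average of $p$ given vectors $G_i$ has norm above $1+4\sqrt{\log p}$ with probability at most $p^{-8p}$. W.h.p.\ there are at most $(2p^5)^p$ sets of $p$ successes. Hence w.h.p.\ all the corresponding averages have norm at most $5\sqrt{\log p}\le\kappa s/4$. Averaging the $p$ inequalities that define $\mathcal A$ then gives
\[
\mathcal A\subset\cC:=\big\{\vt\in\cT:\ \theta'\theta^\dagger\ge(1-\kappa/2)s\|\theta\|\big\}.
\]
So $\pi(\cC)\to1$ in probability in both models. If $\vt^\dagger\in\cT$ and $p$ is large, every $\vt\in\cC$ has $\cos(\theta,\theta^\dagger)\ge1-\kappa$ and $\theta'\theta^\dagger\ge0.9s^2$. \qed

\begin{lemma}\label{supply}
From the matrix of Conjecture \ref{bpc}, one can produce in polynomial time a pair $(\tau^\dagger,R)$ and $8p^4$ vectors in $\mathbb R^p$ with the following joint law, up to total variation $o(1)$. The pair has the law of $(\tau,\|\theta\|)$ under the prior conditioned on $\cT$. Under $H_0$ the vectors are i.i.d.\ $N_p(0,I_p)$, independent of the pair. Under $H_1$ they are conditionally i.i.d.\ from
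\[
(1-p^{-3})N_p(0,I_p)+p^{-3}N_p(\theta^\dagger,I_p),
\]
where, given the pair, $\theta^\dagger$ is uniform on the sphere of radius $R$.
\end{lemma}
\noindent\textbf{Proof:} Draw $(\tau^\dagger,R)$ and keep the first $8p^4$ rows. The color sequences of $a$ draws with and without replacement, from an urn of $N$ balls of two colors, are within total variation $4a/N$ (Diaconis and Freedman, 1980). Up to an error $32/p$, the kept rows are therefore planted independently with probability $p^{-3}$ under $H_1$.

Put $\mu=R/\lfloor p^{1/3}\rfloor^{1/2}\le p^{-1/7}$ and $g(z)=\min(e^{\mu z-\mu^2/2},2)$. Replace each entry $1$ by a draw from the density proportional to $\phi g$, and each entry $0$ by a draw from that proportional to $\phi(2-g)$. Both draws are made by rejection from the standard normal density $\phi$, with acceptance probability near $1/2$; we stop after $p$ trials. We have
\[
0\le1-\int\phi g\le\Phi\big(\mu/2-(\log2)/\mu\big)\le e^{-c/\mu^2}.
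\]
So a fair bit becomes $N(0,1)$ and a planted bit becomes $N(\mu,1)$, with total error $o(1)$ over all entries. The planted rows now share a mean vector of norm $R$. Finally, apply a single Haar orthogonal matrix to all rows. \qed

\medskip
Put $\ell=\lceil8\sqrt p/\log p\rceil$, and note that $\eps=we^{-\tau^\dagger+R^2/2}$ is known to the reduction. Reserve $p^4$ of the vectors supplied by Lemma \ref{supply}. Build two data sets $\cD,\cD'$ by choosing one of four cases, independently for each $i\le n$.
\begin{mdframed}
\begin{enumerate}
\item With probability $\eps p^3$: $Y_i=1$, and both data sets use the next supplied vector.
\item With probability $\ell p^3/n$: $Y_i=1$, $\cD$ uses a fresh $N_p(0,I_p)$ vector, and $\cD'$ uses the next supplied vector.
\item With probability $\eta+\eps-\eps p^3-\ell p^3/n$: $Y_i=1$, and both use one fresh $N_p(0,I_p)$ vector.
\item Otherwise: $Y_i=0$, and both use one fresh $N_p(0,I_p)$ vector.
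\end{enumerate}
\end{mdframed}
The third probability is positive because $n\eta\ge p^5/2$. W.h.p.\ at most $7p^4$ supplied vectors are needed. At a cost $o(1)$ in probability, we may thus treat the supply as unlimited and Lemma \ref{supply} as exact.

Under $H_0$, the pair $(\cD,\cD')$ is exchangeable. Under $H_1$, $\cD$ follows the ideal model, and $\cD'$ follows it with $(\eps,\eta)$ replaced by $(\eps+\ell/n,\eta-\ell/n)$. The squared Hellinger distance between these two laws is at most
\[
n(\ell/n)^2(1/\eps+1/\eta)=O(\ell^2/p)=o(1).
\]
Hence under $H_1$ each data set is within total variation $o(1)$ of the true model.

\pf{Proof of B:} Let $u=\hat\beta(\cD)/\|\hat\beta(\cD)\|$, with $u=0$ if $\hat\beta=0$. Reject if some reserved vector $x$ has $u'x\ge\kappa s/2$. Under $H_0$ this has probability at most $p^4e^{-\kappa^2s^2/8}\to0$. Under $H_1$, w.h.p.\ some reserved vector is planted. The first such vector has projection $u'\theta^\dagger$ plus independent Gaussian noise of variance at most one. Since $\|\theta^\dagger\|/s\to1$ and $s\to\infty$, the test rejects with probability at least $\Pb\{\cos(\hat\beta,\beta^\dagger)\ge\kappa\}-o(1)$. Conjecture \ref{bpc} gives the first claim. The second follows by applying it to the output of the sampler and comparing with part A. \qed

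\pf{Proof of C:} We first show that, under $H_1$, w.h.p.
\begin{equation}\label{ratio}
\cZ(\cD')>e^{2\sqrt p}\cZ(\cD).
\end{equation}
Let $I$ be the set of indices in case 2. W.h.p.\ $|I|=(1+o(1))\ell p^3$. Condition on $\vt^\dagger$, on the cases, and on the observations outside $I$. Let $m$ be the prior multiplied by the likelihood of those observations. Writing $\widetilde X_i$ for the covariates in $\cD'$, we have
\[
\cZ(\cD)=\int\prod_{i\in I}f_\vt(X_i)\,dm(\vt),\qquad\cZ(\cD')=\int\prod_{i\in I}f_\vt(\widetilde X_i)\,dm(\vt).
\]

By part A, w.h.p.\ the set $\cC$ carries at least half of the first integral. By Lemma \ref{ideal}, the conditional expectation of the integral over $\cC$ is at most
\[
m(\cC)(\eta+6p/n)^{|I|}\le m(\cC)\,\eta^{|I|}e^{12|I|/p^4}\le2m(\cC)\,\eta^{|I|}.
\]
Markov's inequality gives $\cZ(\cD)\le p\,m(\cC)\eta^{|I|}$ w.h.p.

Now fix $\vt\in\cC$. Since $\theta'\theta^\dagger\ge0.9s^2$, each $i\in I$ independently satisfies $\widetilde X_i'\theta\ge0.8s^2$ with probability at least $(1-o(1))p^{-3}$. So w.h.p.\ at least $\ell/2$ indices satisfy it, and also $|\widetilde X_i'\theta-\tau|\le p$ for all $i\in I$. These probabilities tend to one uniformly in $\vt\in\cC$. Because $0.8s^2<\tau$, monotonicity and \eqref{low} show that each of those $\ell/2$ indices contributes a factor at least
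\[
\tfrac14we^{0.8s^2-\tau}=(1+o(1))\,w^2p^{0.3B-4}\ge p\eta .
\]
Every other index contributes at least $\eta(1-p/\sigma)$, and $|I|p/\sigma\to0$. The product is thus at least $\eta^{|I|}p^{\ell/2}/2$ w.h.p. By Fubini's theorem and Markov's inequality, w.h.p.\ this bound holds on a subset of $\cC$ of measure at least $m(\cC)/2$. Hence
\[
\cZ(\cD')/\cZ(\cD)\ge p^{\ell/2}/(4p)\ge e^{4\sqrt p}/(4p),
\]
which proves \eqref{ratio}.

Run the estimator independently on the two data sets, and reject if $\hat\cZ(\cD')>\hat\cZ(\cD)$. By exchangeability, the rejection probability under $H_0$ is at most $1/2+o(1)$. Let $a_p$ be the probability in part C. Under $H_1$ both estimates are accurate with probability at least $2a_p-1-o(1)$, and then \eqref{ratio} forces rejection. Conjecture \ref{bpc} yields $\limsup(2a_p-3/2)\le0$. \qed

\subsection{Proof of Theorem \ref{th2}}\label{pr2}

The notation of Section \ref{pr1} is now reset. Put
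\[
F(z)=\Lambda(sz),\quad\eta=F(-t),\quad\eps=\Phi(-t)=\rho\eta,\quad k=n\eta=M/\rho,\quad K=\textstyle\sum_iY_i,\quad d=\log_2D .
\]
The function $F$ is a Gaussian scale mixture and satisfies \eqref{H}. From now on $Q$ and $V_i$ refer to its mixing law; this only divides the variances by $s^2$.

By \eqref{H}, $\Lambda(-x)\ge c'x^{-d}$ for $x\ge1$. So $\Phi(-t)/\Lambda(-st)\to0$ as $t\to\infty$, while this ratio exceeds $\rho$ at $t=1$ when $s$ is large. Thus \eqref{par2} has a solution. Every solution satisfies
\[
\rho c'(st)^{-d}\le\Phi(-t)\le\Lambda(-s).
\]
Hence $t\to\infty$ as $s\to\infty$, $t^2=O(\log s)$, $n=p^{O(1)}$ and $M\ge cp/\log^2s$. We choose $s_0$ so that $t$ is as large as needed in terms of $r$ and $D$. In particular $n\ge p$ and $\eta\le1/r$. As $p\to\infty$, we have $\log n=o(M)$, and every power of $t$ is $o(\sqrt p)$.

Write $(\alpha,\beta)=s(-\tau,\theta)$, $\vt=(\tau,\theta)$ and $\vt_0=(t,0_p)$. Then $\theta\sim N_p(0,I_p/p)$ and $\tau\sim N(\tau_0,w^2)$ a priori, with $|\tau_0-t|\le w\le t$. W.h.p.\ $|\|\theta^\dagger\|-1|\le t^{-3}$, and we assume this whenever we condition on $\theta^\dagger$. Define the convex function $\psi$ and the set $\cK$ by
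\[
\psi(\vt)=\max\big\{t^2(\|\theta\|-1)-r,\ \ t^2\theta'\theta^\dagger-r,\ \ t(t-\tau)-7r\big\},\qquad\cK=\{\psi\le0\}.
\]
We use the unnormalized measures
\[
m(d\vt)=\frac{L(\vt)}{L(\vt_0)}\Pi(d\vt),\qquad m_v(d\vt)=\frac{L_v(\vt)}{L_v(\vt_0)}\Pi(d\vt),
\]
with total masses $|m|$ and $|m_v|$. Here $L(\vt_0)=\eta^K(1-\eta)^{n-K}$. Let $q(dv)=L_v(\vt_0)Q^n(dv)/L(\vt_0)$. This is the law of the first $V$ drawn by the sampler started at $\vt_0$. We have $m=\int m_v\,q(dv)$, and the posterior law of $V$ is $|m_v|\,q(dv)/|m|$.

Finally, let $\gamma=N(t,\delta^2)\otimes N_p(0,I_p/p)$ with $\delta=w/n^2$. Since $(\tau-\tau_0)^2\le2(\tau-t)^2+2w^2$, comparing densities gives
\begin{equation}\label{gam}
\Pi\ge\gamma/(en^2).
\end{equation}

\begin{lemma}\label{one}
Let $\Delta(u)=F(u-t)-\eta$. For $X\sim N_p(0,I_p)$, put $\Delta_\vt=\Delta(X'\theta+t-\tau)$ and $\Delta^\dagger=\Delta(X'\theta^\dagger)$. If $t$ is large, then:
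\begin{itemize}
\item[\rm(a)] $\E\Delta(U)_+\le3\eps$ for every centered Gaussian $U$ with standard deviation at most $1+t^{-3}$, and $\E\Delta^\dagger\ge-\eps$.
\item[\rm(b)] If $\psi(\vt)\le1$, then $\E\Delta_\vt\Delta^\dagger\le\eta\eps$.
\item[\rm(c)] If $\|\theta\|\ge1-r/t^2$ and $\tau\le t-7r/t$, then $\E\Delta_\vt\ge e^{6r}\eps/4$.
\end{itemize}
\end{lemma}
\noindent\textbf{Proof:} In this proof, $o(\cdot)$ and $O(\cdot)$ refer to $t\to\infty$ with $r,D$ fixed. Thus $\eta/t=o(\eps)$. By Mills' ratio,
\begin{equation}\label{mills}
\Phi(-t+x/t)=(1+o(1))\,e^x\eps\quad\text{uniformly for bounded }x .
\end{equation}

Since $y\phi(y)\le C\Phi(-y/2)$ for $y>0$, we have $F'(-x)\le CF(-x/2)/x$. This is at most $2CD^2\eta/t$ for $x\ge t/2$, so $|\Delta(u)|\le2CD^2\eta|u|/t$ for $u\le t/2$. For $t/2<u\le t-1/t$, \eqref{H} gives $0\le\Delta(u)\le F(-1/t)\le Dt^{2d}\eta$. Hence, with $R(u)=C_D(\eta/t)(1+|u|)^{2d+1}$ and a suitable constant $C_D$,
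\begin{equation}\label{env}
\Delta(u)_+\le\I\{u>t-1/t\}+R(u),\qquad\Delta(u)_-\le\min\{\eta,R(u)\}.
\end{equation}
Part (a) follows from \eqref{mills} and \eqref{env}, because $e<3$ and $\E R(U)=o(\eps)$.

For (c), let $U=X'\theta$ and $a=t-7r/t$. Then $\Delta_\vt\ge(1/2-\eta)\I\{U\ge a\}-\Delta(U)_-$. By \eqref{mills}, $\Pb(U\ge a)\ge(1-o(1))e^{6r}\eps$. If $\|\theta\|\le2$, then $\E\Delta(U)_-=o(\eps)$ and (c) follows. If $\|\theta\|>2$, then $\Pb(U\ge a)\ge\Phi(-t/2)$, which is of larger order than $\eta\ge\Delta(U)_-$, and (c) follows again.

For (b), the product of the negative parts has mean at most $\eta\,\E R(X'\theta^\dagger)=o(\eta\eps)$. The product of the positive parts is at most $\Delta(U+(7r+1)/t)_+\,\Delta(U^\dagger)_+$, where $U=X'\theta$ and $U^\dagger=X'\theta^\dagger$. Both factors are nonnegative and nondecreasing.

Add independent centered Gaussian noise to $U$, so that its standard deviation becomes $1+(r+1)/t^2$. The noise is nonnegative with probability at least $1/2$, so the old mean is at most twice the new one. The correlation is now at most $\chi=(r+1)/t^2$. Bivariate Gaussian upper orthant probabilities increase with the correlation (Slepian, 1962), so we may take it equal to $\chi$.

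Expand the product using \eqref{env}. The two indicators have standardized thresholds
\[
x=t-\frac{8r+3+o(1)}t,\qquad y=t-\frac{1+o(1)}t .
\]
Let $\phi_\chi$ be the standard bivariate normal density with correlation $\chi$. Bounding $\log\phi_\chi$ by its tangent plane at $(x,y)$, the probability that both thresholds are exceeded is at most
\[
\frac{(1-\chi^2)^2\phi_\chi(x,y)}{(x-\chi y)(y-\chi x)}=(1+o(1))\Phi(-x)\Phi(-y)e^{r+1}=(1+o(1))\,e^{5-r}\eta\eps .
\]
Given that one variable exceeds its threshold, the other has all moments $O(1)$, because $\chi t\to0$. So the two mixed terms are $O(\eta\eps/t)$. The last term is $O(\eta^2/t^2)$. Since $2e^{5-r}<1$, (b) follows. \qed

\medskip
By (a), $\E K\le k+3M$. As $K$ is binomial given $\theta^\dagger$, w.h.p.\ $K\le k+4M\le2k$. This is the stated bound on the number of successes.

\begin{lemma}\label{up}
W.h.p., $m(\cK)\le e^{3M}$, $\ m(0<\psi\le1)\le e^{4M-rM/7000}$, and $\ m(\psi>n)\le e^{-rM}$.
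\end{lemma}
\noindent\textbf{Proof:} For fixed $\vt$ and $\lambda\ge0$, averaging over the data gives
\[
\E\Big[e^{-\lambda K}\frac{L(\vt)}{L(\vt_0)}\Big]
=\Big[1-(1-e^{-\lambda})(\eta+\E\Delta_\vt+\E\Delta^\dagger)+\Big(\frac{e^{-\lambda}}\eta+\frac1{1-\eta}\Big)\E\Delta_\vt\Delta^\dagger\Big]^n .
\]
Suppose that $\psi(\vt)\le1$. By Lemma \ref{one}(b), the last term in the bracket is at most $2\eps$. Taking $\lambda=0$ gives $\E[L(\vt)/L(\vt_0)]\le e^{2M}$. Markov's inequality yields the first bound.

Suppose also that $\vt$ satisfies the conditions of Lemma \ref{one}(c). Take $\lambda=e^{-5r}$, so that $\lambda^2k=M$. Using $\lambda\ge1-e^{-\lambda}\ge\lambda-\lambda^2/2\ge\lambda/2$, we get
\begin{align*}
\E\Big[\I\{K\le k+4M\}\frac{L(\vt)}{L(\vt_0)}\Big]
&\le\exp\big\{\lambda(k+4M)-(1-e^{-\lambda})(k+e^{6r}M/4-M)+2M\big\}\\
&\le\exp\{3M-e^rM/8\}.
\end{align*}
Every other point of $\{0<\psi\le1\}$ has $|\|\theta\|-1|>r/t^2$ or $\theta'\theta^\dagger>r/t^2$. By Gaussian concentration and \eqref{par2}, these points have prior mass at most
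\[
3\exp\{-r^2p/(3t^4)\}\le e^{-rM/7000}.
\]
Thus $\E[\I\{K\le k+4M\}\,m(0<\psi\le1)]\le2e^{3M-rM/7000}$, and Markov's inequality yields the second bound.

Finally, $L/L(\vt_0)\le\eta^{-n}\le e^{nt^2}$, while $\Pi(\psi>n)\le3e^{-c''n^2/t^4}$ for an absolute constant $c''>0$. So $m(\psi>n)\le e^{-n}\le e^{-rM}$ for large $p$. \qed

\begin{lemma}\label{total}
W.h.p., $|m|\ge e^{rM/6}$.
\end{lemma}
\noindent\textbf{Proof:} Put $j=\lceil M/5\rceil$. Let $\mathcal E$ be the event that $K\le2k$ and that some set $I$ of $j$ successes satisfies
\[
\Big\|\sum_{i\in I}X_i\Big\|^2\Big/j\ \ge\ p+jt^2/2 .
\]
Each observation has $X_i'\theta^\dagger\ge t$ and $Y_i=1$ with probability at least $\eps/3$. So w.h.p.\ at least $j$ observations do. Take the first $j$ of them. Their components orthogonal to $\theta^\dagger$ are still independent standard Gaussian vectors. The left side is therefore at least $jt^2/\|\theta^\dagger\|^2$ plus a $\chi^2_{p-1}$ variable. Since $jt^2/\sqrt p\to\infty$, the event $\mathcal E$ holds w.h.p.

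Let $\Pb_0$ be the law of the data under $\vt_0$, under which $Y$ and $X$ are independent. We use the bound $\Pb(\chi_p^2\ge p+x)\le e^{-x^2/(8p)}$ for $0\le x\le p$, with $x=jt^2/2$. As $jt^4/p\ge400r$, a union bound gives
\[
\Pb_0(\mathcal E)\le(2ek/j)^je^{-j^2t^4/(32p)}\le\exp\big\{j\big(\log(10e)+10r-12.5r\big)\big\}\le e^{-2rM/5}.
\]

Let $\Pb_\gamma$ be the law of the data when the true parameter is drawn from $\gamma$. We have $\int|F(u-\tau)-F(u-t)|\,du=|\tau-t|$, and $X'\theta$ has density at most $1/\|\theta\|$. So $\Pb_\gamma$ is within total variation $O(n\delta)=o(1)$ of the actual law of the data. The likelihood ratio $\mathcal R=d\Pb_\gamma/d\Pb_0=\int L\,d\gamma/L(\vt_0)$ satisfies
\[
\Pb_\gamma(\mathcal R\le e^{rM/5})\le\Pb_\gamma(\mathcal E^c)+e^{rM/5}\Pb_0(\mathcal E)\to0 .
\]
By \eqref{gam}, $|m|\ge\mathcal R/(en^2)$, and the lemma follows. \qed

\begin{lemma}\label{start}
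Let $V\sim q$ given the data. Then $m_V(\cK)\ge e^{-16M}$ w.h.p. Consequently, $m(\cK)\ge e^{-16M}/2$ w.h.p.
\end{lemma}
\noindent\textbf{Proof:} The set
\[
\cK_0=\big\{\|\theta\|\le1+r/t^2,\ |\theta'\theta^\dagger|\le r/t^2,\ |\tau-t|\le1/t\big\}\subset\cK
\]
is convex and symmetric about $\vt_0$, and $\gamma(\cK_0)\ge1/2$ for large $p$. Put $z_i=X_i'\theta-(\tau-t)$, $c_i=(1-2Y_i)t$, and
\[
G_i(z)=\frac{\big\{\Phi((c_i+z)/\sqrt{V_i})\,\Phi((c_i-z)/\sqrt{V_i})\big\}^{1/2}}{\Phi(c_i/\sqrt{V_i})}.
\]
Each $G_i$ is even and log-concave, with maximum $G_i(0)=1$. By \eqref{gam}, reflection about $\vt_0$ and the arithmetic--geometric mean inequality,
\[
m_V(\cK)\ge\frac1{en^2}\int_{\cK_0}\prod_iG_i(z_i)\,d\gamma .
\]

The Gaussian correlation inequality (Royen, 2014) states that $\gamma(A_1\cap A_2)\ge\gamma(A_1)\gamma(A_2)$ for convex sets symmetric about the mean of $\gamma$. We apply it repeatedly to $\cK_0$ and the superlevel sets of the functions $G_i(z_i)$. Under $\gamma$, $z_i$ is centered Gaussian with variance $\|X_i\|^2/p+\delta^2$. W.h.p.\ all these variances are at most $(1+t^{-3})^2$. Therefore
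\begin{equation}\label{prod}
m_V(\cK)\ge\frac{e^{-\sum_i\ell_i}}{2en^2},\qquad\ell_i=-\log\E_UG_i(U),\qquad U\sim N\big(0,(1+t^{-3})^2\big).
\end{equation}
Given the data, the $\ell_i$ are independent and nonnegative.

If $Y_i=0$, then $V_i$ has law $\Phi(t/\sqrt v)Q(dv)/(1-\eta)$, and
\[
G_i(z)\ge\Phi\big((t-|z|)/\sqrt{V_i}\big)\big/\Phi\big(t/\sqrt{V_i}\big).
\]
So $\E_UG_i(U)\ge1/4$, which gives $\ell_i\le\log4$ and $\ell_i\le2\{1-\E_UG_i(U)\}$. Averaging over $V_i$ and using Lemma \ref{one}(a),
\[
\E\ell_i\le2\,\E\Delta(|U|)/(1-\eta)\le13\eps .
\]

If $Y_i=1$, then $V_i$ has law $\Phi(-t/\sqrt v)Q(dv)/\eta$. Since $(\log\Phi)''\ge-1$, we have $G_i(z)\ge e^{-z^2/(2V_i)}$, and Jensen's inequality gives $\ell_i\le1/V_i$. Since $y^4\Phi(-y)\le C\Phi(-y/2)$ for $y>0$,
\[
\E\ell_i^2\le CF(-t/2)/(t^4\eta)\le CD/t^4\le\rho^2/4 .
\]

On $\{K\le2k\}$, the sum $\sum_i\ell_i$ thus has conditional mean at most $14M$ and variance $O(M)$. It is at most $15M$ w.h.p., and \eqref{prod} gives the first claim. The second follows from $m=\int m_v\,q(dv)$. \qed

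\begin{lemma}\label{flow}
For a log-concave augmentation in stationarity, let $J$ be the probability that one iterate of $\vt$ is in $\cK$ and the next is not. On the event of Lemma \ref{up}, for large $p$, every such augmentation satisfies $|m|J\le e^{-23M}$.
\end{lemma}
\noindent\textbf{Proof:} Let $\mu$ have a log-concave density, and put $H(x)=\mu(\psi\le x)$. Since $\psi$ is convex, $H$ is a marginal of a log-concave function of $(\vt,x)$, and so it is log-concave (Pr\'ekopa, 1973). If $H(0)>0$, then
\[
H(n)-H(0)\le\log\frac{H(n)}{H(0)}\le n\log\frac{H(1)}{H(0)}\le n\,\frac{H(1)-H(0)}{H(0)} .
\]
Hence, whether or not $H(0)>0$,
\[
\mu(\cK)\mu(\cK^c)\le n\,\mu(0<\psi\le1)+\mu(\psi>n).
\]
In stationarity, two consecutive iterates of $\vt$ are independent draws from the same log-concave law, given the intermediate $V$. Averaging the last inequality over $V$ gives $J\le n\pi(0<\psi\le1)+\pi(\psi>n)$. Therefore
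\[
|m|J\le ne^{4M-rM/7000}+e^{-rM}\le e^{-23M},
\]
because $r/7000>28$ and $\log n=o(M)$. \qed

\pf{Proof of A:} By Lemmas \ref{up} and \ref{total}, $\pi(\cK)=m(\cK)/|m|\le e^{3M-rM/6}\le e^{-M}$. \qed

\pf{Proof of B:} Take $g$ to be the indicator of $\{\vt\in\cK\}$. By part A and Lemmas \ref{start} and \ref{flow}, the gap is at most
\[
\frac J{\pi(\cK)\pi(\cK^c)}\le\frac{2|m|J}{m(\cK)}\le4e^{-7M}\le e^{-M}.
\]
The event on which this holds does not depend on the augmentation. \qed

\pf{Proof of C:} Let $\mathcal G=\{v:m_v(\cK)\ge e^{-16M}\}$ and $\mu_v=m_v/|m_v|$. By Lemma \ref{start}, the first draw $V^{(1)}$ lies in $\mathcal G$ w.h.p. Given the data,
\[
\Pb\big(V^{(1)}\in\mathcal G,\ \vt^{(1)}\notin\cK\big)\le e^{16M}\int m_v(\cK)\,\mu_v(\cK^c)\,q(dv)=e^{16M}|m|J .
\]
On $\mathcal G$ we have $|m_v|\ge e^{-16M}$. So the restriction of $q$ to $\mathcal G$ is at most $e^{16M}|m|$ times the posterior law of $V$. Comparing with the stationary chain, for every $j\ge1$,
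\[
\Pb\big(V^{(1)}\in\mathcal G,\ \vt^{(j)}\in\cK,\ \vt^{(j+1)}\notin\cK\big)\le e^{16M}|m|J .
\]
By a union bound and Lemma \ref{flow}, the chain leaves $\cK$ within $\lfloor e^M\rfloor$ iterations with probability at most $o(1)+e^{17M-23M}$, which tends to zero. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Andrews, D.\ F.\ and Mallows, C.\ L.\ (1974). Scale mixtures of normal distributions. \emph{J.\ R.\ Stat.\ Soc.\ B} 36, 99--102.
\item Ascolani, F.\ and Zanella, G.\ (2025). Mixing times of data-augmentation Gibbs samplers for high-dimensional probit regression. arXiv:2505.14343.
\item Bandeira, A.\ S., El Alaoui, A., Hopkins, S.\ B., Schramm, T., Wein, A.\ S.\ and Zadik, I.\ (2022). The Franz--Parisi criterion and computational trade-offs in high dimensional statistics. \emph{NeurIPS}.
\item Bandeira, A.\ S., Maillard, A., Nickl, R.\ and Wang, S.\ (2023). On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions. \emph{Phil.\ Trans.\ R.\ Soc.\ A} 381.
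\item Brennan, M.\ and Bresler, G.\ (2020). Reducibility and statistical-computational gaps from secret leakage. \emph{COLT}. arXiv:2005.08099.
\item Brennan, M., Bresler, G.\ and Huleihel, W.\ (2018). Reducibility and computational lower bounds for problems with planted sparse structure. \emph{COLT}.
\item Diaconis, P.\ and Freedman, D.\ (1980). Finite exchangeable sequences. \emph{Ann.\ Probab.} 8, 745--764.
\item Diakonikolas, I., Diakonikolas, J., Kane, D.\ M., Wang, P.\ and Zarifis, N.\ (2023). Near-optimal bounds for learning Gaussian halfspaces with random classification noise. \emph{NeurIPS}. arXiv:2307.08438.
\item Durante, D.\ (2019). Conjugate Bayes for probit regression via unified skew-normal distributions. \emph{Biometrika} 106, 765--779.
\item Johndrow, J.\ E., Smith, A., Pillai, N.\ and Dunson, D.\ B.\ (2019). MCMC for imbalanced categorical data. \emph{J.\ Amer.\ Statist.\ Assoc.} 114, 1394--1403.
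\item Lee, H.\ and Zhang, K.\ (2024). Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression. arXiv:2412.07999.
\item Liu, C.\ (2004). Robit regression: a simple robust alternative to logistic and probit regression. In \emph{Applied Bayesian Modeling and Causal Inference from Incomplete-Data Perspectives}. Wiley.
\item Lov\'asz, L.\ and Vempala, S.\ (2006). Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. \emph{FOCS}.
\item Ma, Z.\ and Wu, Y.\ (2015). Computational barriers in minimax submatrix detection. \emph{Ann.\ Statist.} 43, 1089--1116.
\item Mukherjee, S., Khare, K.\ and Chakraborty, S.\ (2023). Convergence properties of data augmentation algorithms for high-dimensional robit regression. \emph{Electron.\ J.\ Stat.} 17.
\item Onorati, P.\ and Liseo, B.\ (2022). An extension of the unified skew-normal family of distributions and its application to Bayesian binary regression. arXiv:2209.03474.
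\item Owen, A.\ B.\ (2007). Infinitely imbalanced logistic regression. \emph{J.\ Mach.\ Learn.\ Res.} 8, 761--773.
\item Pr\'ekopa, A.\ (1973). On logarithmic concave measures and functions. \emph{Acta Sci.\ Math.\ (Szeged)} 34, 335--343.
\item Roy, V.\ (2012). Convergence rates for MCMC algorithms for a robust Bayesian binary regression model. \emph{Electron.\ J.\ Stat.} 6, 2463--2485.
\item Royen, T.\ (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. \emph{Far East J.\ Theor.\ Stat.} 48, 139--145.
\item Slepian, D.\ (1962). The one-sided barrier problem for Gaussian noise. \emph{Bell System Tech.\ J.} 41, 463--501.
\end{list}

\end{document}
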